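# A Faster Randomized Algorithm for Minimax Inverse Generalized Minimum Cost Flow Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimax inverse generalized minimum cost flow problem asks for a change of the edge costs that makes a prescribed generalized flow optimal and has the smallest maximum weighted deviation. Ohta and Shigeno reduced it to the minimum cost-to-weight ratio circuit problem. They solved both problems by $O(n\log(BW))$ feasibility tests for systems with two variables per inequality, where $B$ and $W$ bound the integers in the data. For networks with $n$ vertices, $m$ edges, rational costs, and positive rational gains and weights, we solve both problems exactly by a Las Vegas algorithm with $\tilde O(n^{3/2}m)$ expected arithmetic operations. The algorithm is strongly polynomial and uses $\tilde O(\sqrt n)$ feasibility tests in expectation.

**Keywords:** inverse optimization, generalized networks, minimum ratio circuits, parametric search

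## 1 Introduction

In an inverse network flow problem a flow is prescribed, and the edge costs have to be corrected as little as possible so that this flow becomes optimal. The problem is called minimax when the correction is measured by its largest component. Ahuja and Orlin [1] reduced the minimax inverse minimum cost flow problem to finding a minimum mean cycle, and its weighted version to finding a minimum ratio cycle. Ohta and Shigeno [13] extended these reductions to networks with gains, where circuits take the place of cycles. Their binary search runs in $O(T_{\rm 2VPI}\cdot n\log(BW))$ time [13, Theorem 9]. Here $T_{\rm 2VPI}$ is the time for testing a linear system with two variables per inequality (2VPI), and $B$ and $W$ are defined below.

The ratio circuit problem had been studied by Wayne [16], and Megiddo's parametric search [12] solves it in $\tilde O(n^3m)$ time (see [13, 16]). The notation $\tilde O$ hides only powers of $\log n$. Karczmarz [10] later obtained the randomized bound $T_{\rm 2VPI}=\tilde O(nm+n^{3/2}m^{3/4})$. With it, the binary search takes $\tilde O((n^2m+n^{5/2}m^{3/4})\log(BW))$ time. This paper solves the inverse problem and the ratio circuit problem in $\tilde O(n^{3/2}m)$ expected time, independently of $B$ and $W$.

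We use the model of [13]. Let $G=(V,E)$ be a simple symmetric directed graph with $n$ vertices, none of them isolated, and $m$ edges. The edges have capacities $u$, costs $c$ and positive gains $\gamma$, with $\gamma(w,v)=1/\gamma(v,w)$ and
$$c(w,v)=-c(v,w)/\gamma(v,w). \tag{1}$$
A *generalized flow* is a function $f\le u$ with $f(w,v)=-\gamma(v,w)f(v,w)$ for which $\sum_w f(v,w)$ takes a prescribed value at each vertex $v$. Its cost is the sum of $c(e)f(e)$ over the edges with $f(e)>0$.

Let a generalized flow $f^0$ and positive weights $\tau$ be given. The *weighted minimax inverse generalized minimum cost flow problem* (wMIGCF) asks for costs $d$, antisymmetric as in (1), under which $f^0$ has minimum cost, such that $\max_e\tau(e)(d(e)-c(e))$ is as small as possible. The case $\tau=1$ is called MIGCF.

All data are rational. The numerators and denominators of $c$ and $\gamma$ are at most $B$ in absolute value, and those of $\tau$ are at most $W$. Time means the number of arithmetic operations and comparisons.

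Section 2 collects the known facts that we need. Section 3 shows how to find tight paths of an unknown potential from a few comparisons of that potential with thresholds. It follows the path doubling scheme of Cohen and Megiddo [5], with a cheaper doubling step. Section 4 uses this procedure on two levels. On the lower level it simulates $\sqrt n$ Bellman–Ford rounds at an unknown parameter value with only $\tilde O(1)$ feasibility tests. On the upper level it produces a bound on one potential from which such rounds reveal the optimal value.

## 2 Preliminaries

This section fixes the notation and states the results taken from earlier work.

Let $G_0=(V,E_0)$ be the residual graph of $f^0$, where $E_0=\{e\in E\mid f^0(e)<u(e)\}$. We assume $E_0\neq\emptyset$, and from now on an *edge* is an element of $E_0$. Put $\omega=1/\tau$. The *slack* of $e=(v,w)$ is
$$\sigma_e(\lambda,\pi)=c(e)+\lambda\omega(e)+\pi(v)-\gamma(e)\pi(w).$$
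We study the linear program
$$\text{(P)}\qquad \text{minimize }\lambda\quad\text{subject to}\quad \sigma_e(\lambda,\pi)\ge0\ \ (e\in E_0),\quad \lambda\ge0,$$
whose optimal value is denoted by $\hat\lambda$.

A cycle is *unit-gain*, *flow-generating* or *flow-absorbing* according as the product of its gains is equal to, greater than or less than one. A *bicycle* consists of a flow-generating cycle, a flow-absorbing cycle and a possibly empty simple path from the former to the latter. The two cycles may overlap.

A *circulation* is a nonnegative function $g$ with $\sum_{e\text{ leaving }v}g(e)=\sum_{e\text{ entering }v}\gamma(e)g(e)$ for all $v$. It is a *circuit* if its support is a unit-gain cycle or a bicycle. Each such subgraph supports a circuit, and every nonzero circulation is a sum of circuits (see [7]). Writing $c(g)=\sum_e c(e)g(e)$, and $\omega(g)$ likewise, we have for every circulation
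$$\sum_e g(e)\sigma_e(\lambda,\pi)=c(g)+\lambda\omega(g). \tag{2}$$
The *minimum cost-to-weight ratio circuit problem* is to minimize $c(g)/\omega(g)$ over the circuits of $G_0$. As in [13], the zero circulation is also admitted and has ratio $0$.

**Theorem 1** ([13, Lemmas 5 and 6]) *The optimal value of wMIGCF is $\hat\lambda$, and the minimum ratio is $-\hat\lambda$. An optimal solution of wMIGCF is obtained from an optimal solution of* (P) *in $O(m)$ time.* □

For an edge $e$, let $\varphi_e(\lambda,x)=(x+c(e)+\lambda\omega(e))/\gamma(e)$. For a walk $P$, let $\varphi_P$ be the composition of these maps in $x$ along $P$. It is affine in $(\lambda,x)$ and strictly increasing in $x$.

Suppose that $(\lambda,z)$ satisfies all edge inequalities. An inequality is *tight* if its slack at $(\lambda,z)$ is zero, and a walk or circuit is tight if all its inequalities are. For a walk $P$ from $s$ to $t$,
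$$\varphi_P(\lambda,z(s))\ge z(t),\quad\text{with equality if and only if $P$ is tight.} \tag{3}$$
A *tight component* is a strongly connected component of the graph of tight edges. A *shortest* tight path is one with the fewest edges.

We shall add *bounds* $\pi(v)\le\alpha+\beta\lambda$ and $\pi(v)\ge\alpha+\beta\lambda$ to the edge inequalities. An upper bound is regarded as a flow-generating loop at $v$ with $(c,\omega,\gamma)=(\alpha,\beta,2)$. A lower bound is regarded as a flow-absorbing loop with $(c,\omega,\gamma)=(-\alpha/2,-\beta/2,1/2)$. Circuits may then contain loops, and (2) remains valid.

Put
$$\lambda_0=1+\max\{0,\max_{e\in E_0}(-c(e)/\omega(e))\},\qquad M=(2BW)^{\kappa n^2},$$
where $\kappa$ is a sufficiently large integer constant. The number $M$ is computed from $B$ and $W$ by $O(\log n)$ multiplications. Every edge has positive slack at the point $(\lambda,\pi)=(\lambda_0,0)$, which we call the *anchor*.

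Let $S_0$ consist of the edge inequalities and the bounds $-M\le\pi(v)\le M$. A *system* $S$ is $S_0$ together with $\tilde O(1)$ further bounds per vertex. These further bounds must hold at the anchor, and their coefficients must have numerators and denominators of absolute value $(2BW)^{O(n)}$. Let $\lambda(S)$ be the least $\lambda$ at which $S$ is feasible. By convexity, $S$ is feasible throughout $[\lambda(S),\lambda_0]$.

Cramer's rule shows that, for $\kappa$ large enough, (P) has an optimal solution with $|\pi|\le M$ and every $\lambda(S)$ has denominator at most $M$. Note that the integer $M$ occurs only as a right-hand side, so it does not enter these denominators. Hence $\hat\lambda=0$ if and only if $S_0$ is feasible at $0$. If $\hat\lambda>0$, then $\lambda(S_0)=\hat\lambda$, and every system satisfies
$$\lambda(S)=\hat\lambda\quad\text{or}\quad\lambda(S)\ge\hat\lambda+M^{-2}. \tag{4}$$

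For fixed $\lambda$, the solutions of a system are closed under componentwise maximum and minimum. A feasible system therefore has a greatest and a least solution. Replacing $\pi$ by $-\pi$ and rescaling the inequalities reverses the edges and exchanges upper and lower bounds. We call the result the *mirror image*.

**Lemma 2** (Shostak [14]; see [10, Theorem 2.1]) *With respect to the greatest solution of a system at a fixed $\lambda$, every vertex is reachable by tight edges from a tight flow-generating cycle, which may be a loop.* □

**Lemma 3** (Cohen and Megiddo [5]; see [10, Lemma 5.2]) *Let a system be feasible at a given $\lambda$, with greatest solution $z$. Given a number $\xi_v$ for each vertex, a strongly polynomial algorithm decides for all $v$ whether $z(v)<\xi_v$, in $\tilde O(nm)$ expected time in total.* □

Finally, we recall the basic step of parametric search [12]. Let $\mu$ be an unknown number. A *test* of a number $t$ tells whether $t\ge\mu$. A test of $t=\mu$ is called a *hit*. Once a hit has occurred, the least value that has received an affirmative answer is $\mu$.

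To find the signs at $\mu$ of $N$ affine functions of $\lambda$, we sort their roots and search for the least root that is at least $\mu$. This takes $O(\log N)$ tests and $O(N\log N)$ time. If a nonconstant one of the functions vanishes at $\mu$, a hit occurs. Otherwise all signs are found correctly.

With a sorting network [2], any number of lists of affine functions, of polynomial total length, can thus be sorted simultaneously by their values at $\mu$. This takes $\tilde O(1)$ tests and time linear in the total length up to logarithmic factors. Our procedures do not recognize a hit. They continue after it, possibly with wrong signs, and their time bounds are not affected.

## 3 Relationship to location problems

This section shows that tight paths can be found by comparing an unknown solution with $\tilde O(1)$ thresholds per vertex.

A *location request* consists of affine functions $\xi_v(\lambda)$, called *thresholds*, at most one for each vertex. An answer assigns one of the symbols $<$, $=$, $>$ to each threshold. Let $z$ satisfy the edge inequalities at $\mu$. A vertex $v$ is *$z$-correct* if every answer given at $v$ is the true relation of $z(v)$ to $\xi_v(\mu)$. A pair $(s,t)$ is *clean* if there is a tight path from $s$ to $t$, and all vertices of all shortest such paths are $z$-correct.

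**Lemma 4** *There is a deterministic procedure* TREES *that makes $\tilde O(1)$ tests and location requests and uses $\tilde O(nm)$ further time, whatever the answers are. For each $s\in V$ it returns an out-tree $T_s$ in $G_0$ with root $s$. If no hit occurs, the following hold for every $z$ that satisfies the edge inequalities at $\mu$.*

1. *If $(s,t)$ is clean, then $T_s$ contains a shortest tight path from $s$ to $t$.*
2. *Let $C$ be a tight cycle of edges such that $\varphi_C$ is not the map $(\lambda,x)\mapsto x$. If no answer is $=$, then the tight component of $C$ contains a vertex that is not $z$-correct.*

*The coefficients of the thresholds have numerators and denominators of absolute value $(2BW)^{O(n)}$. If a known number is substituted for $\lambda$ beforehand, then the time bound and statements 1 and 2 hold without any tests.*

**Proof.** A *question at $s$* is an affine function $q(\lambda,x)$ whose sign at $(\mu,z(s))$ is wanted. We first explain how to process a batch of $O(m)$ questions per vertex.

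Questions that do not involve $x$ are settled by tests. For each of the others, we solve $q=0$ for $x$ and obtain a threshold. We sort the thresholds of each vertex by their values at $\mu$, recording equalities. Then we perform binary searches at all vertices simultaneously, using $O(\log n)$ location requests. The batch costs $\tilde O(nm)$ time and $\tilde O(1)$ tests. At a $z$-correct vertex $s$ all signs are found correctly. Moreover, if a question at such a vertex involves $x$ and vanishes at $(\mu,z(s))$, the binary search at $s$ receives the answer $=$.

Next we define *successors* in a rooted tree. Decompose the tree into heavy paths [15], so that a path from the root meets at most $1+\log_2n$ of them. Number the vertices of each heavy path $1,2,\ldots$ from the top. The successors of a vertex with number $i$ are its children and the vertices numbered $2i$ and $2i+1$ on its heavy path, if they exist.

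The vertex numbered $j$ is reached from the top of its heavy path by following the binary prefixes of $j$. Hence every vertex $t$ is reached from the root in at most $R=\lceil(1+\log_2n)^2\rceil$ successor steps, all of which stay on the tree path to $t$. A vertex has at most two more successors than its out-degree in $G_0$.

Write $T_s[t]$ for the path to $t$ in $T_s$. For $\ell=1,2,4,\ldots$, until $\ell\ge n$, we construct trees that satisfy statement 1 for all clean pairs at tight distance at most $\ell$. For $\ell=1$, let $T_s$ consist of the edges leaving $s$.

To pass from $\ell$ to $2\ell$, we compute the successors and the maps $\varphi_{T_s[t]}$ in all current trees. We then do the following for all $s$ simultaneously. Call the vertices of depth exactly $\ell$ in $T_s$ *sites*. The possible *labels* of a vertex $t$ are:

- $(s,t)$, with the walk $T_s[t]$, if $t$ has depth less than $\ell$ in $T_s$;
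- $(w,t)$, with the walk $T_s[w]T_w[t]$, if $w$ is a site and $t\in T_w$.

Labels of $t$ are ordered first by the value $\varphi_Q(\mu,z(s))$ of their walk $Q$, then by the number of edges of $Q$, and then by their first entry in a fixed order of $V$. Comparing two labels requires one question at $s$, which is formed in constant time.

Initially, each vertex $t$ of depth less than $\ell$ holds $(s,t)$, and each site $w$ holds $(w,w)$. We perform $R$ rounds. In a round, each vertex $a$ that holds a label $(w,a)$ with $w$ a site offers $(w,a')$ to every successor $a'$ of $a$ in $T_w$. Each vertex then keeps the least of its present label and the offered ones. Since a vertex holds only one label, there are at most $m+2n$ offers for each $s$. Knockout tournaments select the minima with $O(\log n)$ batches of questions.

After the last round, every labeled vertex $t\ne s$ chooses the last edge of the walk of its label. The new tree of $s$ is the part reachable from $s$ by chosen edges.

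We verify the required property. Call a label of $t$ *exact* if its walk is a shortest tight path from $s$ to $t$. By (3), exact labels precede all others. Let $(s,t)$ be clean and at tight distance at most $2\ell$. Then $s$ is $z$-correct, so the comparisons made for $s$ are right. Also, any two vertices in their order on a shortest tight path from $s$ to $t$ form a clean pair. We claim that $t$ ends with an exact label.

If the distance is at most $\ell$, the initial label of $t$ is exact, and the claim follows. Suppose that the distance is $\ell+j$ with $1\le j\le\ell$. By the induction hypothesis, the vertex reached after $\ell$ edges of a shortest tight path to $t$ is a site and gives an exact label of $t$. Let $w$ be the first site in the fixed order for which $(w,t)$ is exact.

For every vertex $a$ on $T_w[t]$, the label $(w,a)$ is exact. We show that it is the least possible label of $a$. A smaller label would also be exact. Its walk would have at least $\ell$ edges, so it would be $(w',a)$ for a site $w'$ preceding $w$. Continuing this walk from $a$ along $T_w[t]$ gives a shortest tight path from $s$ to $t$ through $w'$. Thus $(w',t)$ is a clean pair at distance $j$. By the induction hypothesis the label $(w',t)$ exists and is exact, contrary to the choice of $w$.

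Consequently, each $a$ on $T_w[t]$ keeps $(w,a)$ once it has been offered. Since $w$ starts with $(w,w)$, the vertex $t$ holds $(w,t)$ after $R$ rounds. This proves the claim.

If $t\neq s$, the edge chosen by $t$ is therefore the last edge $(t',t)$ of a shortest tight path, and $(s,t')$ is clean. Induction on the distance shows that the new tree has the required property. Statement 1 follows after $O(\log n)$ doublings.

The procedure ends with one more batch. For each $s$ and each edge $e=(v,w)$ with both ends in $T_s$, it asks the question
$$q_e=\varphi_{T_s[v]e}-\varphi_{T_s[w]}$$
at $s$. Suppose that all vertices in the tight component of $C$ are $z$-correct, and let $s$ be the initial vertex of $C$. Every pair $(s,v)$ with $v\in C$ is clean, so $q_e(\mu,z(s))=0$ for all $e\in C$.

If all these $q_e$ were identically zero, going around $C$ would give $\varphi_C=\varphi_{T_s[s]}$, which is the map $(\lambda,x)\mapsto x$. Hence one of them is not identically zero. It must involve $x$, because otherwise it would be a nonconstant function of $\lambda$ and cause a hit. Thus the answer $=$ is given at $s$, which proves statement 2.

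There are $O(\log^4n)$ batches in all. Every question is the difference of the maps of two walks with at most $2n$ edges each, which gives the bound on the coefficients. □

Together with Lemma 3, this provides the subroutine that we use for tests. Below, *with high probability* means with probability at least $1-n^{-a}$ for any prescribed constant $a$.

**Lemma 5** *Given a system and a value of $\lambda$, a randomized algorithm returns a solution or reports failure in $\tilde O(nm)$ time. If the system is feasible at $\lambda$, it returns the greatest solution with high probability. The same holds for the least solution.*

**Proof.** Suppose first that the system is feasible, with greatest solution $z$. Run TREES with $\lambda$ fixed. Using Lemma 3, answer $<$ if $z(v)<\xi_v$, and $>$ otherwise. Let $y(v)$ be the maximum of $-M$ and the thresholds at $v$ that were answered by $>$. Then $y\le z$.

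Let $K$ be a tight component that contains a tight flow-generating cycle of edges. By statement 2 of Lemma 4, some $v\in K$ received a false answer. The corresponding threshold equals $z(v)$, so $y(v)=z(v)$.

Perform $n$ rounds of the updates
$$y(v):=\max\{y(v),\ \gamma(e)y(w)-c(e)-\lambda\omega(e)\},\qquad e=(v,w)\in E_0.$$
They preserve $y\le z$ and make $y=z$ on every such $K$.

In the graph of edges with zero slack at $(\lambda,y)$, let $Z$ be the set of vertices reachable from flow-generating cycles. The Bellman–Ford algorithm, applied to products of gains, finds $Z$ in $O(nm)$ time. The set $Z$ contains every $K$ as above. For $v\in Z$, the inequalities of the cycle and the path leading to $v$ imply $\pi(v)\le y(v)$. Hence $y=z$ on $Z$.

For $v\notin Z$, reset $y(v)$ to the value of the smallest upper bound at $v$. Now $y\ge z$, with equality on all tight flow-generating cycles, including loops. By Lemma 2, $n$ rounds of the updates $y(w):=\min\{y(w),\varphi_e(\lambda,y(v))\}$ produce $z$.

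For an arbitrary input, we stop the computation if it exceeds twice the expected time bound of the feasible case, or the bound on the length of the numbers in that case. We make $O(\log n)$ independent attempts and accept a result only if it satisfies the system. The least solution is obtained from the mirror image. □

## 4 Algorithm

This section develops the algorithm for (P). In Lemmas 6–8 we assume $\hat\lambda>0$, and the unknown number is $\mu=\lambda(S)$ for a system $S$, so that $0<\mu\le\lambda_0$. A test of $t$ is answered negatively if $t\le0$, affirmatively if $t\ge\lambda_0$, and by Lemma 5 otherwise. We assume for now that all calls of Lemma 5 succeed, and account for failures in Theorem 9.

We begin by answering location requests for the outcome of $k$ Bellman–Ford rounds. A direct parametric simulation would make tests in every round. We avoid this by steering the simulation with a monotone counter that is cheaper to evaluate than a test.

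**Lemma 6** *Given affine functions $p_v$ and $\xi_v$ for $v\in V$ and an integer $k\ge1$, let*
$$F_v(\lambda)=\min\{\varphi_P(\lambda,p_s(\lambda))\mid s\in V,\ P\text{ is a walk from $s$ to $v$ with at most $k$ edges}\}.$$
*With $O(\log n)$ tests and $\tilde O(k^2m)$ further time, we either make a hit or find the signs of $F_v(\mu)-\xi_v(\mu)$ for all $v$.*

**Proof.** The function $h_v=F_v-\xi_v$ is concave and piecewise linear. Let $h'_v$ be its right derivative, and define
$$r_v(\lambda)=\begin{cases}
0&\text{if }h_v(\lambda)<0\text{ and }h'_v(\lambda)>0,\\
1&\text{if }h_v(\lambda)=0\text{ and }h'_v(\lambda)>0,\\
2&\text{if }h_v(\lambda)>0,\\
3&\text{if }h_v(\lambda)=0\text{ and }h'_v(\lambda)\le0,\\
4&\text{if }h_v(\lambda)<0\text{ and }h'_v(\lambda)\le0.
\end{cases}$$
By concavity, $r_v$ is nondecreasing. So is the counter $N=\sum_vr_v$, which takes values in $\{0,\ldots,4n\}$. For a given $\lambda$, we compute $N(\lambda)$ in $O(km)$ time by $k$ Bellman–Ford rounds on pairs (value, slope), ordered lexicographically.

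We maintain an interval $[\lambda_1,\lambda_2]$ containing $\mu$, initially $[0,\lambda_0]$. If $N(\lambda_1)=N(\lambda_2)$, every $r_v$ is constant on it, and the signs are known. Otherwise let $j=\lceil(N(\lambda_1)+N(\lambda_2))/2\rceil$.

We simulate the $k$ rounds on a subinterval $[\alpha,\beta]$, initially $[\lambda_1,\lambda_2]$, such that $N(\alpha)<j\le N(\beta)$ and all current Bellman–Ford values are affine on $[\alpha,\beta]$. In one round, the new values are lower envelopes with $O(m)$ breakpoints in total. A binary search over these breakpoints, with $O(\log n)$ evaluations of $N$, restores the invariant. After $\tilde O(k^2m)$ time and no tests, we know every $F_v$ as an affine function on $[\alpha,\beta]$.

Now test $\alpha$ and $\beta$. If $\alpha<\mu\le\beta$, we finish by finding the signs of $n$ affine functions at $\mu$. Otherwise we continue with $[\lambda_1,\alpha]$ or $[\beta,\lambda_2]$, whichever contains $\mu$. The difference of the values of $N$ at the two ends is at least halved, so there are $O(\log n)$ iterations. □

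The next lemma combines Lemmas 4 and 6 to advance by about $\sqrt n$ edges at a time.

**Lemma 7** *There is a procedure* VALUE *that, given a system $S$, returns a number $\rho\in[\lambda(S),\lambda_0]$ using $\tilde O(\sqrt n)$ tests and $\tilde O(n^{3/2}m)$ further time. It returns $\rho=\lambda(S)$ if, for some solution $z$ of $S$ at $\lambda(S)$, there is a tight circuit $g$ with $\omega(g)\ne0$ that satisfies one of the following conditions.*

1. *Every vertex of $g$ is reachable by tight edges from a vertex with a tight upper bound.*
2. *Every vertex of $g$ reaches by tight edges a vertex with a tight lower bound.*

*In particular, it returns $\lambda(S)$ whenever $\lambda(S)>\hat\lambda$.*

**Proof.** Let $\mu=\lambda(S)$. The output is the minimum of $\lambda_0$ and all affirmatively tested values, so it suffices to force a hit. We describe a pass that does so under condition 1. The procedure also makes this pass on the mirror image, which covers condition 2.

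Assume condition 1, and suppose that no hit occurs. Let $k=\lceil\sqrt n\rceil$. Let $A_i$ be the set of vertices reachable by at most $ik$ tight edges from a vertex with a tight upper bound. After $i$ phases we shall have affine functions $p_v$ with
$$p_v(\mu)\ge z(v)\quad(v\in V),\qquad p_v(\mu)=z(v)\quad(v\in A_i). \tag{5}$$
For $i=0$, let $p_v$ be the upper bound at $v$ that is smallest at $\mu$.

In phase $i+1$, define $F_v$ from the current functions as in Lemma 6. Run TREES, and use that lemma to answer each threshold $\xi_v$ by the relation of $F_v(\mu)$ to $\xi_v(\mu)$. Then replace each $p_t$ by the function that is smallest at $\mu$ among
$$\varphi_{T_s[t]}(\lambda,p_s(\lambda)),\qquad s\in V\text{ with }t\in T_s.$$
By (3), the inequalities in (5) are preserved.

By (3) and (5), we have $F_v(\mu)=z(v)$ for all $v\in A_{i+1}$, so these vertices are $z$-correct. For $t\in A_{i+1}$, choose $s\in A_i$ from which $t$ has tight distance at most $k$. All shortest tight paths from $s$ to $t$ lie in $A_{i+1}$, so $(s,t)$ is clean. By Lemma 4, the path $T_s[t]$ exists and is tight. Hence the new $p_t$ satisfies $p_t(\mu)=z(t)$.

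A phase takes $\tilde O(1)$ tests and $\tilde O(nm+k^2m)=\tilde O(nm)$ further time. We perform $\lceil n/k\rceil$ phases, after which $p_v(\mu)=z(v)$ at all vertices of $g$.

Finally, we determine the signs at $\mu$ of the affine functions $\sigma_e(\lambda,p(\lambda))$ for all edges and loops $e$. Those in the support of $g$ vanish at $\mu$. By (2), their sum weighted by $g$ has slope $\omega(g)\ne0$. One of them is therefore nonconstant and causes a hit, a contradiction.

For the last assertion, suppose that $\lambda(S)>\hat\lambda$, and let $z$ be any solution at $\lambda(S)$. Linear programming duality gives a tight circulation of weight one on the edges and loops of $S$. Some circuit $g$ in its decomposition has $\omega(g)>0$, and $c(g)+\lambda(S)\omega(g)=0$ by (2).

If $g$ had no loop, then (2) applied to an optimal solution of (P) would give $c(g)+\hat\lambda\omega(g)\ge0$, and hence $\lambda(S)\le\hat\lambda$. So $g$ is supported on a bicycle, one of whose cycles is a loop. Condition 1 holds if this loop is flow-generating, and condition 2 holds if it is flow-absorbing. □

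Thus VALUE finds $\lambda(S)$ whenever the added bounds have raised the optimum. This lets us decide which bounds can be added without raising it, although $\hat\lambda$ is still unknown. Sampling at geometrically decreasing rates, as in the next proof, is a standard device, and random sampling also underlies Lemma 3.

**Lemma 8** *Let $\lambda(S)=\hat\lambda$. Let $D$ be a set of upper bounds, at most one per vertex, such that $S\cup D$ is a system, and put*
$$D_0=\{b\in D\mid\lambda(S\cup\{b\})=\hat\lambda\}.$$
*Then $\lambda(S\cup D_0)=\hat\lambda$. The set $D_0$ can be found with high probability by $O(\log^2n)$ calls of* VALUE *and of Lemma 5. The same holds for lower bounds.*

**Proof.** Write $\lambda_b=\lambda(S\cup\{b\})$. For $\lambda\in[\hat\lambda,\lambda_0]$, the least solution of $S$ at $\lambda$ satisfies $b$ if and only if $\lambda\ge\lambda_b$. Consequently,
$$\lambda(S\cup D')=\max(\{\hat\lambda\}\cup\{\lambda_b\mid b\in D'\})\qquad(D'\subseteq D). \tag{6}$$
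This proves the first assertion. Call the bounds outside $D_0$ *bad*.

In one trial, choose $i$ uniformly from $\{1,\ldots,\lceil\log_2n\rceil+1\}$. Put each remaining bound of $D$ into $D'$ independently with probability $2^{-i}$. Let $\rho$ be the output of VALUE for $S\cup D'$. If $S$ is feasible at $\rho-M^{-2}$, compute its least solution there and delete from $D$ all bounds that this solution violates. Only bad bounds are ever deleted.

Suppose that $N\ge1$ bad bounds remain. One of the possible rates $p=2^{-i}$ satisfies $1/4<Np\le1/2$. At this rate, $D'$ contains exactly one bad bound $b$ with probability $Np(1-p)^{N-1}\ge1/8$. Conditioned on this event, $b$ is uniformly distributed among the bad bounds.

In this event, (6) and Lemma 7 give $\rho=\lambda_b$, and (4) gives $\rho-M^{-2}\ge\hat\lambda$. Hence every $b'$ with $\lambda_{b'}\ge\lambda_b$ is deleted. With conditional probability at least $1/2$, these are at least half of the bad bounds.

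Each trial therefore halves $N$ with probability $\Omega(1/\log n)$. After $O(\log^2n)$ trials, no bad bound remains with high probability. Lower bounds are treated in the mirror image. □

We can now state the whole algorithm.

**Step 1.** Apply Lemma 5 to $S_0$ at $\lambda=0$. If a solution is found, return it with $\lambda=0$ and the zero circulation. Otherwise put $S:=S_0$.

**Step 2.** Run TREES for the unknown number $\mu=\lambda(S_0)$. Answer each location request as follows.

- Associate with $\xi_v$ the bound $\pi(v)\le\xi_v(\lambda)$ if $\xi_v(\lambda_0)\ge0$, and the bound $\pi(v)\ge\xi_v(\lambda)$ otherwise. Each of these bounds holds at the anchor.
- Apply Lemma 8 to the upper bounds and add the resulting set $D_0$ to $S$. Then do the same for the lower bounds, with the enlarged $S$.
- For an upper bound, answer $<$ if it was added and $>$ otherwise. For a lower bound, answer $>$ if it was added and $<$ otherwise.

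**Step 3.** Run VALUE on the final system $S$. Let $\rho$ be the minimum of its output and of the values affirmatively tested by the run of TREES in Step 2.

**Step 4.** Compute a solution $\pi$ of $S_0$ at $\rho$, and look for a circuit $g$ of $G_0$ that is tight at $(\rho,\pi)$. If both are found, return $\rho$, $\pi$ and $g$. Otherwise restart from Step 1.

**Theorem 9** *For rational costs and positive rational gains and weights, a Las Vegas algorithm solves the minimum cost-to-weight ratio circuit problem, MIGCF and wMIGCF exactly in $\tilde O(n^{3/2}m)$ expected time. It solves $\tilde O(\sqrt n)$ 2VPI systems in expectation, and all its numbers have length polynomial in the input length.*

**Proof.** We first show that a returned solution is always optimal. This is clear for Step 1. In Step 4 we have $\rho>0$, and $(\rho,\pi)$ is feasible for (P). By (2), the tight circuit satisfies $c(g)/\omega(g)=-\rho$, and again by (2) no smaller $\lambda$ is feasible. Hence $\rho=\hat\lambda$ and $g$ is optimal. Theorem 1 gives an optimal solution of the inverse problem.

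Two opposite edges cannot both be tight at $\rho>0$, by (1). After scaling to the residual capacities, $g$ is therefore also a circuit in the antisymmetric notation of [13].

Next suppose that all calls of Lemmas 5 and 8 succeed. If $\hat\lambda=0$, the algorithm stops in Step 1. Let $\hat\lambda>0$. By Lemma 8, $\lambda(S)=\hat\lambda$ holds throughout Step 2. We show that Step 3 gives $\rho=\hat\lambda$. This is immediate if the run of TREES in Step 2 makes a hit, so assume that it does not.

Let $z$ be a solution of the final system at $\hat\lambda$. A bound that was not added is inconsistent at $\hat\lambda$ with a subsystem of $S$. Thus $z$ violates it, and the answer given for it is true. A bound that was added holds at $z$, and the answer given for it is true unless the bound is tight. Hence every vertex that is not $z$-correct has a tight bound in $S$.

Let $\hat g$ be a minimum ratio circuit of $G_0$. It has positive weight, and it is tight at $(\hat\lambda,z)$ by (2). Let $C$ be its unit-gain cycle or its flow-generating cycle. The coefficient of $\lambda$ in $\varphi_C$ is positive, and Step 2 never answers $=$. By Lemma 4, the tight component of $C$ contains a vertex $v$ with a tight bound $b$. There are three cases.

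- If $b$ is an upper bound, every vertex of $\hat g$ is reachable from $v$ by tight edges. Condition 1 of Lemma 7 holds for $\hat g$.
- If $b$ is a lower bound and $C$ is unit-gain, every vertex of $\hat g$ reaches $v$ by tight edges. Condition 2 holds for $\hat g$.
- If $b$ is a lower bound and $C$ is flow-generating, then $C$, a tight path from $C$ to $v$, and the loop $b$ form a tight bicycle. Let $g'$ be a circuit on it. By (2), the function $c(g')+\lambda\omega(g')$ vanishes at $\hat\lambda$. It is positive at $\lambda_0$, because at the anchor all edges have positive slack and $b$ holds. Thus $\omega(g')\ne0$, and condition 2 holds for $g'$.

In each case VALUE returns $\hat\lambda$.

The circuit $\hat g$ is also tight for the solution computed in Step 4, so a tight circuit exists there. One can be found in $O(nm)$ time as follows (compare [16]). Use the Bellman–Ford algorithm to look for a flow-generating and a flow-absorbing cycle in each tight component. If a cycle of the first kind reaches one of the second kind by tight edges, we have a bicycle. Otherwise no component has both kinds. In each component, vertex multipliers then make all gains at most one or all gains at least one. Its unit-gain cycles are exactly the cycles of edges whose rescaled gain is one.

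One execution of Steps 1–4 calls VALUE $\tilde O(1)$ times. It therefore makes $\tilde O(\sqrt n)$ calls of Lemma 5 and takes $\tilde O(n^{3/2}m)$ time, whether or not the calls succeed. By the union bound, we may arrange that all calls of Lemmas 5 and 8 succeed with probability at least $1/2$. The expected number of executions is then at most two.

Finally, every affine function that occurs is obtained by a constant number of operations from the bounds and from maps of walks with $O(n^{3/2})$ edges. Every value substituted for $\lambda$ is $0$, $\lambda_0$ or a root of such a function, possibly decreased by $M^{-2}$. These numbers have polynomial length, and so do the numbers computed from them in Lemmas 5 and 6. □

Up to logarithmic factors, Theorem 9 improves the deterministic $\tilde O(n^3m)$ bound of parametric search [13, 16] by a factor of $n^{3/2}$, at the price of randomization. The binary search of [13] takes $\tilde O(n^3m\log(BW))$ time with the subroutine of Hochbaum and Naor [8]. With the subroutine of Karczmarz [10], or even with Lemma 5, its bound still exceeds ours by a factor of at least $\sqrt n\log(BW)$, again up to logarithmic factors. For the special case of unit gains, the smaller bound $\tilde O(n^{3/2}m^{3/4})$ is already known [3].

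Interior point methods solve generalized flow problems to accuracy $\delta$ in time $\tilde O(m+n^{3/2})$ times a polylogarithm of $1/\delta$ and of the magnitudes of the data [9]. We claim no improvement for approximate solutions. The usual rounding to an exact solution needs $\log(1/\delta)$ of order $n\log(BW)$. At that accuracy, the general method of Lee and Sidford [11] gives $\tilde O(n^{7/2}\log(BW))$ for (P).

The strongly polynomial algorithm for generalized minimum cost flow [6] does not apply directly to (P), where $\lambda$ is a third variable in each edge inequality. The strongly polynomial bounds recently announced for general linear programming (see [17]) have much larger exponents. We do not know whether the bound of Theorem 9 can be lowered to $\tilde O(nm)$.
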